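# A Two-Round (Virtual) Revelation Principle for Credible Auctions with Bounded Payments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auction is credible if the auctioneer cannot profit from deviations that no bidder can detect. Ferreira and Weinberg showed that commitments make Myerson's auction credible in two rounds for MHR bidders. We ask which mechanisms cryptography can make credible. We work in their model: channels are private, identities are not certified, and the set of bidders may be known only to the auctioneer. We assume ideal commitments and signatures, and allow any number of items and any prior.

We prove that a mechanism with bounded payments can be approximated arbitrarily well by credible auctions *if and only if* the auctioneer gains nothing from fake bids chosen before he sees any real bid. Two rounds and a fine for concealed bids always suffice. More rounds, stronger cryptography and a public ledger do not enlarge this class. The construction rests on the fact that an item cannot be delivered twice.

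If the set of bidders is public, every mechanism with bounded payments is therefore virtually credible. If it is hidden and bidders are i.i.d., a symmetric mechanism with bounded payments can be made virtually credible, with the same allocation and interim payments, exactly when revenue per bidder is non-increasing in the number of bidders. Neither the approximation nor the cryptography can be removed in general.

## 1 Introduction

We study an auctioneer who sells indivisible items, talks to each bidder in private, and cannot commit to his own rules. Akbarpour and Li [AL20] call an auction *credible* if no undetectable deviation raises his expected revenue. In their single-item setting, the only optimal auction that is both strategyproof and credible is the ascending auction. Ferreira and Weinberg [FW20] get around this with cryptography. In their Deferred Revelation Auction, bidders commit to bids and then reveal them, and concealed bids are fined. This makes Myerson's auction [Mye81] credible in two rounds when values have a monotone hazard rate (MHR).

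How much commitment power does cryptography restore? The positive results of [FW20] and its successors [EFW22, CFK24, GZ25] concern Myerson's auction, and their proofs use its optimality among truthful mechanisms. They say nothing about VCG, or about mechanisms that are only Bayesian incentive compatible. For those there is a basic obstacle. Without certified identities or broadcast, the auctioneer can place each bidder in a separate auction against opponents whom he simulates, and no cryptographic check can notice.

He cannot simulate the items, however. If two bidders sit in unrelated auctions and each has a chance of winning that he cannot suppress, then sometimes both win. We use this to characterize what credible auctions can implement.

Call a mechanism *virtually credible* if, for every $\delta>0$, some credible auction produces its outcome up to total variation distance $\delta$. Call it *blind-shill-proof* if the auctioneer cannot gain by entering fake bids independently of the real ones. Our positive results assume ideal commitments and signatures (Section 2.2).

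- A mechanism with bounded payments is virtually credible if and only if it is blind-shill-proof. One two-round auction works for all such mechanisms. It tolerates concealed bids, which it fines, and it is truthful if the mechanism is truthful and individually rational (Theorem 4.3).
- When the set of bidders is public, every mechanism with bounded payments is virtually credible (Corollary 4.4). With public bidders and unbounded values, the second-price auction without reserve has an exactly credible two-round implementation with no fines (Theorem 3.3).
- For independent types and bounded payments, an allocation rule and its interim payments are attainable if and only if entry never increases the expected revenue collected from the incumbents (Theorem 4.5). With finite type spaces and bounded values, a credible two-round auction thus earns $1-\delta$ of the optimal Bayesian multi-item revenue, even if the set of bidders is hidden (Corollary 4.6).
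- Any $T$-round auction that uses a public ledger and pays no subsidies can be run over private channels in $T+2$ rounds with no new fines, losing $\delta$ in credibility. Payments may be unbounded here (Theorem 7.1).
- The characterization fails for $\delta=0$, and it fails without cryptography (Theorem 4.8).

As in [AL20, FW20], these results treat any positive probability of detection as a deterrent. In our construction that probability can be exponentially small in the number of listed bidders, so we also prove a quantitative version. Given a public bound on the number of bidders, polynomial fines and a polynomial penalty for being caught deter detectable deviations too (Theorem 4.7). For finite environments, this version holds under standard assumptions with a common reference string, up to negligible error (Appendix A).

Our fines are of the order of the largest payment, so Theorem 4.3 does not subsume the results of [FW20] for unbounded distributions. We do not consider collusion between the auctioneer and real bidders.

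### 1.1 Brief Technical Overview

We add two things to the Deferred Revelation Auction.

The first is a small lottery, in which every bidder has a positive chance of winning *whichever other bids are concealed*. Consider the first bidder who is asked to reveal. If the list of commitments shown to her omits a real bidder, then with positive probability both of them win, and the auctioneer is caught. So the first list contains every real bidder. Its fake entries were chosen before anything was revealed, so they are blind.

The second is that each bidder signs the list she received, with a key attached to her commitment. Nobody certifies these keys, but the lottery has forced the true keys into the first list. Any bidder who is later shown a different list must be reported as concealing to those who hold the first one, and this costs a fine. The auctioneer therefore does best to run the mechanism on the first list, and blind fake bids are all he has left.

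### 1.2 Related Work

The closest work is [FW20]. A counting lemma in its Section 7 shows that, for unbounded values, the auctioneer must forward many commitments or risk having two winners. It is used there to control a sum of error terms, and our Lemma 5.1 develops that argument. Essaidi, Ferreira and Weinberg [EFW22] extend credible optimal auctions to all distributions with a finite monopoly price, in constant expected rounds. Chitra, Ferreira and Kulkarni [CFK24] use public broadcast to handle strongly regular distributions, and exhibit an auction that is credible with broadcast and not without it. Ganesh and Zhang [GZ25] use a ledger to handle matroids. Chung, Wu and Shi [CWS25] prove a need for broadcast when platform–bidder collusion must also be deterred. Daskalakis et al. [DFL+20] give simple, credible, approximately optimal multi-item auctions for a known set of bidders.

Incentives to submit fake bids under otherwise trusted rules are studied by Komo, Kominers and Roughgarden [KKR24] and by Zeng [Zen25]. Blind-shill-proofness is close to their weak shill-proofness and Bayesian seller identity compatibility, respectively. Zeng also observes that fake bids lower revenue in the optimal all-pay auction. What we add is that this weak condition suffices when the rules are not trusted either.

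Signing a list of uncertified keys is due to Barak et al. [BCL+05]. They show that an adversary who controls the network can be confined to splitting the parties into independent executions. Cryptography cannot prevent such a split, and our lottery is what rules it out. We also use coin flipping by commitment [Blu83], pairwise contests in which an absent player forfeits [MB17], and the idea of virtual implementation [AS91].

### 1.3 Roadmap

Section 2 gives the model, and Section 3 treats the second-price auction as a warmup. Section 4 defines our auction and states the main results. Sections 5 and 6 prove the two characterizations. Section 7 covers finite penalties, ledgers and the negative results.

## 2 Preliminaries

### 2.1 Auctions

There is a finite nonempty set $G$ of indivisible items, and a set $U\subseteq\{1,2,\dots\}$ of names. Name $i$ comes with a type space $T_i$. A type $v_i$ is a monotone valuation on bundles with $v_i(\emptyset)=0$. Bidders are quasilinear and risk neutral.

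A *market* is a finite nonempty set of names belonging to a public family $\mathcal N$. The auctioneer knows the true market $N$, whose members we call *real*. Their types are drawn from a distribution $D_N$, which may be correlated. We assume that $\mathcal N$ has no gaps: if $N\subseteq K\subseteq N'$ and $N,N'\in\mathcal N$, then $K\in\mathcal N$. The market is *public* if $\mathcal N=\{N\}$, as in [AL20]. In [FW20] every finite set of bidders is possible.

**Communication and rounds.** In each round, every bidder sends a message to the auctioneer over a reliable private channel, or stays silent, and he replies. He controls the timing, so he may finish with one bidder before answering another. Names are not certified, so he can run the program of a bidder himself under any name.

At the end he delivers disjoint bundles to the real bidders. His revenue is their total net payment, and no money is burned. An *auction* specifies an honest strategy for the auctioneer and a truthful strategy for each type of each bidder.

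**Definition 2.1 (Safe deviation).** A bidder's *view* consists of the messages she sends and receives, her bundle and her payment. It is *innocent* if an honest auctioneer could have produced it, in some market and for some strategies of the other bidders. A strategy of the auctioneer is *safe* if, when the real bidders are truthful, all their views are innocent with probability one.

In particular, a safe strategy must answer every real bidder.

### 2.2 Computational Assumptions and Basic Cryptography

Like [FW20], we restrict attention to *reasonable* strategies, meaning those that do not break the cryptography. We use signatures as well as commitments.

**Assumption 2.2 (Ideal primitives).**

- A commitment $\mathrm{Commit}(m)$ is a fresh label, independent of $m$. Its creator fixes $m$ when creating it. Only the creator can open it, and only to $m$. Labels and openings can be copied and forwarded.
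- Anyone can create a public key. Only its creator can sign new messages under it, and anyone can verify a signature. Nothing links a key to a name.

**Definition 2.3 (Credible).** An auction is *credible* if, in every market and with truthful bidders, the honest strategy maximizes expected revenue among safe, reasonable strategies. It is *$\varepsilon$-credible* if the honest strategy earns at least a $1-\varepsilon$ fraction of the revenue of each such strategy.

This is called computational credibility in [FW20].

### 2.3 Mechanisms and Blind Shills

A *mechanism* $M$ has a rule $M_K$ for every nonempty subset $K$ of a market. The rule maps bids $b\in\prod_{j\in K}T_j$ and a uniform coin $\omega\in[0,1)$ to disjoint bundles and payments. The rules for $K\notin\mathcal N$ are only fallbacks for when bidders drop out.

We say that $M$ is *$H$-bounded* if all its payments lie in an interval $I$ of length $H$ that contains $0$. It is *bounded* if this holds for some $H$. Let $p_i^K(b)$ be the payment of bidder $i$ in expectation over $\omega$. Dominant-strategy and Bayesian incentive compatibility (DSIC, BIC) and individual rationality (IR) are required in every market, in expectation over $\omega$.

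**Definition 2.4 (Virtually credible).** An auction *$\delta$-implements* a bounded mechanism $M$ if, for every market $N$ and type profile $v$, honest and truthful play gives payments in $I$ and an outcome within total variation distance $\delta$ of $M_N(v)$. The mechanism is *virtually credible* if for every $\delta>0$ some credible auction $\delta$-implements it.

For markets $N\subseteq K$ and bids $b$ of the names in $K\setminus N$, define
$$\mathrm{Rev}(N,K,b)=\mathbb E_{v\sim D_N}\Big[\sum_{i\in N}p_i^K(v,b)\Big].$$
Write $\mathrm{Rev}(N)$ for the case $K=N$.

**Definition 2.5 (Blind-shill-proof).** $M$ is *blind-shill-proof* if $\mathrm{Rev}(N,K,b)\le \mathrm{Rev}(N)$ for all markets $N\subseteq K$ and all $b$.

## 3 Warmup: A Credible Second-Price Auction

Our two-round auctions share the following skeleton, in which each bidder $i$ submits a *payload* $z_i$.

**Definition 3.1 (Signed exchange).**

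*1st Round:*

- Bidder $i$ creates a public key $k_i$ and sends the *entry* $e_i=(i,k_i,\mathrm{Commit}(i,k_i,z_i))$.
- The auctioneer sends every bidder the list $L$ of entries he received.

*2nd Round:*

- Bidder $i$ *accepts* $L$ if it contains $e_i$ and its names are distinct and form a subset of a market. If she accepts, she sends her opening and her signature on $L$.
- The auctioneer forwards all openings and signatures.

Let $K$ be the set of names in $L$. A name in $K$ *survives* if its commitment is opened to the name and key of its entry together with a well-formed payload, and $L$ is signed under that key. Let $S$ be the set of survivors. The names in $K\setminus S$ *conceal*.

A deviating auctioneer may show different things to different bidders, so we write $L_i,K_i,S_i$ for what real bidder $i$ sees. An entry is *genuine* if it equals $e_j$ for a real $j$. A list is *complete* if it contains every genuine entry.

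The *content* of an entry is the payload inside its commitment. If the commitment is malformed, or holds the wrong name or key, then the entry can never survive, and its content is defined to be a fixed default. This covers every non-genuine entry that reuses a real bidder's commitment. So the content of a non-genuine entry is always fixed by what the auctioneer knew when he sent it.

The *first list* is the first one that a real bidder accepts, with simultaneous deliveries ordered by name. For real $i\neq j$, let $B_{ij}$ be the event that $i$ accepts the first list and $j$ is the smallest real bidder whose genuine entry it lacks. These events partition the event $B$ that the first list exists and is incomplete.

**Observation 3.2.** Under any reasonable strategy, the following hold for real bidders $i$ and $j$.

(a) If the view of $i$ is innocent, then she accepted a list, $i\in S_i$, and her outcome is the one that the rules compute from the contents of the survivors $S_i$.

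(b) If $e_j\in L_i$ and $j\in S_i$, then $L_j=L_i$.

(c) Fix all randomness other than $z_j$. This determines whether $j$ accepts a list, which list she accepts, and the contents of its entries other than $e_j$.

(d) The first list, the bidder who accepts it, and the contents of its non-genuine entries do not depend on any real payload. Hence neither do the events $B_{ij}$.

*Proof.* Part (a) describes what an honest auctioneer does, given that commitments are binding. Part (b) holds because $j$ signs only the list she accepts. Parts (c) and (d) hold because a bidder sends nothing that depends on her payload until she has accepted a list. ∎

In the *signed second-price auction* there is one item, and the payload is a bid. The highest survivor wins, with ties broken by name. She pays the highest other surviving bid, or $0$ if there is none. There are no fines. Truth-telling is an ex-post Nash equilibrium, since a bidder who does not survive gets utility $0$.

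**Theorem 3.3.** Let the market be public, and suppose that each value is unbounded above conditional on the other values. Under every safe, reasonable strategy in the signed second-price auction, almost surely the highest bidder wins, she pays at most the second-highest value, and nobody else pays. In particular, the auction is credible.

*Proof.* Call a real bidder *dominant* if her bid exceeds the content of every other entry in her list. By Observation 3.2(a), a dominant bidder must receive the item. By (c) and unboundedness, each bidder $j$ is dominant with positive probability, conditional on all randomness other than $v_j$.

Suppose that $\Pr[B_{ij}]>0$. By (d), the event $E=B_{ij}\cap\{i\text{ is dominant}\}$ has positive probability. Since $e_j\notin L_i$, whether $E$ occurs is determined by the randomness other than $v_j$. So with positive probability $i$ and $j$ are both dominant, which contradicts safety. Hence the first list $L$ is complete. Its names lie in $N$, so it has no other entries.

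Next suppose that $L_j\ne L$ with positive probability. This event is also determined by the randomness other than $v_j$, so with positive probability it occurs and $j$ is dominant. Consider the highest bidder among those who accept $L$. By (b), only bidders who accept $L$ can survive in her view, so she must receive the item too. This again contradicts safety.

So all bidders accept $L$. The highest of them wins whoever else survives, and her price is at most the second-highest value. The others lose, and so pay nothing. ∎

This proof has two limits. It needs every bid to be beatable, and it needs the list to have no room for fake bidders. A lottery removes the first limit, and a fine removes the second.

## 4 Signed Deferred Revelation Auction

A *ticket* $x=(\ell,\omega,a,d)$ consists of three numbers $\ell,\omega,a\in[0,1)$ and one bit $d(j)$ for each name $j\in U$. In a uniform ticket, all of these are independent and uniform. (Tickets are an idealization in the same way as real-valued bids. They are finite strings in Appendix A.) The auctioneer has a ticket $x_0$, and each bidder $j$ has a ticket $x_j$.

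For names $j<k$, say that $j$ *beats* $k$ if $d_j(k)=d_k(j)$, and that $k$ beats $j$ otherwise. Call $j\in S$ the *champion* of $S$ if $(a_0+a_j)\bmod 1<\delta$ and $j$ beats every other member of $S$. A set has at most one champion, and she is also the champion of every subset that contains her.

**Definition 4.1 (Signed Deferred Revelation Auction).** Let $M$ be a mechanism, $\delta\in(0,1/2]$ and $f\geq 0$. The auction $\mathrm{SDRA}(M,\delta,f)$ is as follows.

*1st and 2nd Rounds:*

- Run the signed exchange with payloads $z_i=(b_i,x_i)$. A truthful bidder uses $b_i=v_i$ and a uniform ticket.
- The auctioneer draws a uniform ticket $x_0$, includes $\mathrm{Commit}(0,x_0)$ in $L$, and opens it in his last message.

*Resolution:* Let $\ell=\ell_0+\sum_{j\in S}\ell_j$ and $\omega=\omega_0+\sum_{j\in S}\omega_j$, both modulo $1$.

- If $S=K$ and $\ell<\delta$, hold the *lottery*. Divide $[0,\delta)$ into $|K|$ equal intervals, assigned in order of name. The bidder whose interval contains $\ell$ receives all items, and nobody pays.
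- If $S=K$ and $\ell\ge\delta$, run $M_K$ on the bids with coin $\omega$.
- If $S\ne K$ and $S$ has a champion, she receives all items for free. If $S\neq K$ has no champion and is nonempty, run $M_S$ on the surviving bids with coin $\omega$.
- Each bidder in $K\setminus S$ receives nothing, and pays a fine $f$ to each survivor.

Fines pass through the auctioneer. If he reports that a fake bidder concealed, or falsely reports that a real one did, he bears the fine himself. In Observation 3.2 we treat $x_0$ as the content of a non-genuine entry.

The auction tolerates drop-outs. If bidders disappear for reasons unrelated to the tickets, the survivors have a champion with probability $|S|\,\delta\, 2^{1-|S|}\le\delta$. Otherwise $M$ is run among them.

**Observation 4.2.** For bounded $M$, the auction $\mathrm{SDRA}(M,\delta,f)$ $\delta$-implements $M$. If $M$ is DSIC and ex-post IR, then truth-telling is an ex-post Nash equilibrium in every market. If $M$ is BIC and interim IR, it is a Bayes–Nash equilibrium in every market.

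*Proof.* Let everyone other than bidder $i$ follow the protocol. Before her last move, she learns nothing about other bids or tickets. If she survives, then $x_0$ makes $\ell$ and $\omega$ uniform and independent of the bids, whatever ticket she chose. Her expected utility is then $1-\delta$ times that of her bid in $M_N$, plus the constant $\delta v_i(G)/|N|$. If she does not survive, her utility is at most $0$. This proves the equilibrium claims. Under truthful play, $M_N$ is run with probability $1-\delta$. ∎

We can now state the main result.

**Theorem 4.3 (Revelation principle).** Under Assumption 2.2, the following are equivalent for every $H$-bounded mechanism $M$.

1. $M$ is virtually credible.
2. $M$ is blind-shill-proof.
3. For every $\delta\in(0,1/2]$, the two-round auction $\mathrm{SDRA}(M,\delta,2H)$ is credible.

The equivalence still holds if the auctions in (1) may use any number of rounds, any cryptography that does not certify names, and a public ledger.

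In particular, the outcome rule of any credible auction with bounded payments is $\delta$-implemented by a credible two-round auction. For a public market, condition (2) is vacuous.

**Corollary 4.4.** If the market is public, every bounded mechanism is virtually credible.

This includes VCG for bounded valuations, and the surplus-extracting mechanisms of Crémer and McLean [CM88] for finite type spaces.

For hidden markets, the condition simplifies if we care only about allocations and interim payments. Say that types are *independent* if $D_N=\prod_{i\in N}D_i$ for every market. Let $\rho_i(K)$ be the expected payment of $i$ in $M_K$ when all bids are drawn from the prior.

**Theorem 4.5.** Let types be independent and let $M$ be bounded. Some bounded, virtually credible mechanism $M'$ has the same allocation rule and interim expected payments as $M$ if and only if
$$\sum_{i\in N}\rho_i(K)\le\sum_{i\in N}\rho_i(N)\qquad\text{for all markets }N\subseteq K. \tag{1}$$
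In that case $M'$ can be chosen to inherit each of DSIC, BIC and interim IR from $M$. It need not inherit ex-post IR.

For i.i.d. bidders and a symmetric mechanism with revenue $R(n)$ from $n$ bidders, condition (1) says that $R(n)/n$ is non-increasing.

**Example.** For values uniform on $[0,1]$, the second-price auction without reserve has $R(n)/n=\frac{n-1}{n(n+1)}$. This is non-increasing for $n\ge2$, and it is $0$ at $n=1$. So its allocation and interim payments are virtually credible when all that bidders know is that $n\ge 2$. They are not when every $n\ge1$ is possible.

**Corollary 4.6.** Let types be independent, with finite type spaces and values in $[0,V]$. Let $\mathrm{OPT}(N)$ be the optimal revenue of a BIC, interim IR mechanism for market $N$. For every $\delta\in(0,1/2]$, there is a credible two-round auction with fine $4V$ that is Bayes–Nash truthful, is interim IR, and earns $(1-\delta)\mathrm{OPT}(N)$ in every market $N$.

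The next theorem drops the restriction to safe strategies. In the *game with penalty $\Lambda$*, the auctioneer may use any reasonable strategy. A real bidder whose view is not innocent pays nothing, and if there is such a bidder the auctioneer loses $\Lambda$.

**Theorem 4.7.** Suppose that every market has at most $\bar n$ bidders, and let $M$ be $H$-bounded and blind-shill-proof. If $f,\Lambda\ge H\bar n^3/\delta^2$, then honesty is optimal for the auctioneer in $\mathrm{SDRA}(M,\delta,f)$ in the game with penalty $\Lambda$.

Finally, Theorem 4.3 needs both the approximation and the cryptography. Let $M^*$ be the second-price auction without reserve for the public market $\{1,2\}$, with values i.i.d. uniform on $\{0,1\}$, ties won by bidder 1, and $I=[0,1]$. It is virtually credible by Corollary 4.4.

**Theorem 4.8.** Consider auctions over private channels with uncertified names.

(a) No credible auction $0$-implements $M^*$, whatever cryptography it uses.

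(b) Let $\delta\le1/20$. If an auction with boundedly many rounds, countable message spaces and no ideal primitives $\delta$-implements $M^*$, then it has a profitable safe deviation.

## 5 SDRA is Credible for Blind-Shill-Proof Mechanisms

The proof has two steps. Safety forces the first list to be complete. The fines then make it unprofitable to depart from that list.

Call a real bidder $k$ *drawn* if she accepts a list and would win the lottery if all its entries survived with their contents. Call her *lucky* if she is drawn and is also the champion of $K_k$, according to the contents of her list.

Fix all randomness other than $x_k$, and suppose that $k$ accepts a list with $m$ names. By Observation 3.2(c), the other tickets in her list are now fixed, while hers is uniform. Being drawn is a condition on $\ell_k$. Being champion is a condition on $a_k$ and on $m-1$ bits of $d_k$. So, conditionally,
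$$\Pr[k\text{ is drawn}]=\frac{\delta}{m},\qquad \Pr[k\text{ is lucky}]=\frac{\delta}{m}\cdot\delta\cdot 2^{1-m}>0. \tag{2}$$

**Lemma 5.1.** Under any safe, reasonable strategy in SDRA, the first list is almost surely complete.

*Proof.* By safety, every real bidder almost surely accepts a list and has an innocent view. A lucky bidder $k$ must then receive all items, by Observation 3.2(a). Indeed, if $S_k=K_k$ she wins the lottery, and otherwise she is the champion of $S_k$. So almost surely at most one real bidder is lucky.

Suppose that $\Pr[B_{ij}]>0$, and let $E=B_{ij}\cap\{i\text{ is lucky}\}$. The event $B_{ij}$ does not depend on $x_i$, so (2) gives $\Pr[E]>0$.

On $B_{ij}$, whether $i$ is lucky is a function of the contents of the first list. Its non-genuine contents do not depend on any real ticket, by Observation 3.2(d), and its genuine entries do not include $e_j$. So $E$ does not depend on $x_j$. Applying (2) to $j$ gives $\Pr[E\cap\{j\text{ is lucky}\}]>0$, a contradiction. ∎

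Note that the argument lets the auctioneer choose the list of $j$ after he has seen that $i$ is lucky.

Now suppose that the first list $L$ is complete, and let $K$ be its set of names. For a real bidder $j$, let $q_j\in I$ be what she would pay if all entries of $L$ survived with their contents.

**Lemma 5.2.** Let $f\ge 2H$. In every execution in which the first list is complete and all real views are innocent, the revenue is at most $\sum_{j\in N}q_j$.

*Proof.* Let $X$ be the set of real bidders $j$ with $L_j=L$ and $S_j\neq K$. Let $Y$ be the set of real bidders with $L_j\ne L$. A real bidder $j$ outside $X\cup Y$ pays exactly $q_j$. A bidder $j$ in $X\cup Y$ pays at most $q_j+H$ before fines, and can only receive fines.

The genuine entry of each bidder in $Y$ lies in $L$. By Observation 3.2(b), it conceals in the view of everyone who accepted $L$. So each bidder in $X$ receives at least $\max\{1,|Y|\}$ fines. Also, if $Y\neq\emptyset$, then $X$ contains the bidder who accepted the first list. The total of the fines is therefore at least
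$$2H\cdot|X|\cdot\max\{1,|Y|\}\ \ge\ H\,(|X|+|Y|),$$
which offsets the excess payments. ∎

**Lemma 5.3.** Let $M$ be blind-shill-proof. Under any reasonable strategy, condition on the auctioneer's view and coins up to the delivery of the first list, and suppose that this list is complete. Then the conditional expectation of $\sum_{j\in N}q_j$ is at most $(1-\delta)\mathrm{Rev}(N)$.

*Proof.* The conditioning fixes $K$, the ticket $x_0$, and the bids $b$ and tickets of the names in $K\setminus N$. The set $K$ contains $N$ and lies inside a market, so it is a market.

Nothing has been opened yet, so the real types still have law $D_N$ and the real tickets are still uniform. Since $N\ne\emptyset$, the sums $\ell$ and $\omega$ over $K$ are uniform and independent of each other and of the types. The conditional expectation is therefore $(1-\delta)\mathrm{Rev}(N,K,b)\le(1-\delta)\mathrm{Rev}(N)$. ∎

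*Proof of Theorem 4.3.* (2)⇒(3). By Lemmas 5.1–5.3, every safe, reasonable strategy earns at most $(1-\delta)\mathrm{Rev}(N)$. This is what the honest strategy earns.

(3)⇒(1). This follows from Observation 4.2.

(1)⇒(2). Fix markets $N\subseteq K$, bids $b$ for $K\setminus N$, and a credible auction that $\delta$-implements $M$. In market $N$, let the auctioneer run the truthful programs of bidders $K\setminus N$ with types $b$, and otherwise act honestly for market $K$. This is reasonable. It is also safe, because the real bidders see an honest execution for $K$. Neither fact depends on the number of rounds, on the primitives, or on whether there is a ledger.

The total payment of the real bidders lies in an interval of length $|N|H$. So this deviation earns at least $\mathrm{Rev}(N,K,b)-\delta|N|H$, while honesty earns at most $\mathrm{Rev}(N)+\delta|N|H$. Credibility gives $\mathrm{Rev}(N,K,b)\le\mathrm{Rev}(N)+2\delta|N|H$. Now let $\delta\to0$. ∎

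## 6 Credible Allocation Rules for Independent Types

With independent types, transfers of mean zero can make the *values* of fake bids irrelevant, so that only their names matter. Similar transfers are used to insure a risk-averse seller in [EF99].

*Proof of Theorem 4.5.* Suppose that $M'$ exists. It is blind-shill-proof by Theorem 4.3, and it has the same expected payments $\rho_i$ as $M$. Averaging the inequality of Definition 2.5 over $b\sim\prod_{j\in K\setminus N}D_j$ gives (1).

Conversely, assume (1). Obtain $M'$ from $M$ by charging each bidder $i\in K$ the additional amount
$$h_i^K(b_{-i})=\rho_i(K)-\mathbb E_{w\sim D_i}\big[p_i^K(w,b_{-i})\big].$$
If $M$ is $H$-bounded then $|h_i^K|\le H$, so $M'$ is $3H$-bounded. The new charge does not depend on $b_i$, so DSIC and BIC are preserved. It has mean zero when $b_{-i}$ is drawn from the prior, so interim payments and interim IR are preserved.

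For every fixed $b_{-i}$, the expected payment of $i$ in $M'_K$ over $v_i\sim D_i$ is exactly $\rho_i(K)$. By independence, the revenue of $M'$ with fake bids $b$ is $\sum_{i\in N}\rho_i(K)$ for every $b$. So (1) says that $M'$ is blind-shill-proof, and Theorem 4.3 applies. ∎

*Proof of Corollary 4.6.* For each $K$, take an optimal BIC, interim IR mechanism. One exists because it solves a finite linear program. Let $M_K$ use its allocation rule and charge each bidder the interim expected payment of her bid. This is again optimal, BIC and interim IR.

We first bound the payments. They are at most $V$, by IR. Each bidder's expected payment is nonnegative, since otherwise we could earn more by excluding her and sampling her bid from the prior. By BIC, any two of her payments differ by at most $V$. So all payments lie in $[-V,V]$.

Now let $N\subseteq K$. Running $M_K$ with the bids of $K\setminus N$ sampled from the prior, and discarding their bundles, is a BIC and interim IR mechanism for $N$. Its revenue is $\sum_{i\in N}\rho_i(K)$, which is therefore at most $\mathrm{OPT}(N)$. Each payment depends only on the payer's own bid, so this sum equals $\mathrm{Rev}(N,K,b)$ for every $b$. Hence $M$ is blind-shill-proof. Apply Theorem 4.3 and Observation 4.2 with $H=2V$. ∎

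For a public market, such an all-pay mechanism is credible without cryptography, since the auctioneer cannot affect the payments. When the market is hidden he can affect them, by telling each bidder that she has few rivals. Lemmas 5.1 and 5.2 are what prevent this.

## 7 Extensions and Limitations

### 7.1 Finite Penalties

Here we use the probability of being drawn, which is much larger than that of being lucky.

*Proof of Theorem 4.7.* Let $\Lambda_0=H\bar n^3/\delta^2$, which is at least $\max\{2H,\bar nH\}$. Fix a reasonable strategy, and let $W$ be its payoff.

If the first list is complete, define $q_j$ as in Section 5. If it is incomplete or does not exist, let $q_j$ be the payment of $j$ in a fresh honest execution with the same types. Let $Q=\sum_{j\in N}q_j$. Lemma 5.3 and Observation 3.2(d) give $\mathbb E[Q]\le(1-\delta)\mathrm{Rev}(N)$.

Let $C$ be the event that some real view is not innocent, or some real bidder is shown a concealed entry. On $C$ the auctioneer pays a penalty or a fine, so always
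$$W\le Q+\bar nH-\Lambda_0\cdot\mathbf 1_C. \tag{3}$$
Outside $B$ we have $W\le Q$. This follows from Lemma 5.2 if all views are innocent, and from (3) otherwise.

It remains to show that $C$ is likely enough on $B$. Let $E=B_{ij}\cap\{i\text{ is drawn}\}$. By (2), $\Pr[E]\ge(\delta/\bar n)\Pr[B_{ij}]$. As in Lemma 5.1, $E$ does not depend on $x_j$. Fix all randomness other than $x_j$ so that $E$ occurs. If $j$ never accepts a list, then $C$ occurs. Otherwise $j$ is drawn with probability at least $\delta/\bar n$. If $i$ and $j$ are both drawn then $C$ occurs, because otherwise both would receive all items.

Summing over $i$ and $j$ gives $\Pr[B\cap C]\ge(\delta/\bar n)^2\Pr[B]$. Therefore
$$\mathbb E[W]\le\mathbb E[Q]+\Pr[B]\Big(\bar nH-\Lambda_0\frac{\delta^2}{\bar n^2}\Big)\le(1-\delta)\mathrm{Rev}(N).\qquad ∎$$

### 7.2 Emulating a Public Ledger

In SDRA, a fine stops the auctioneer from falsely reporting that a real bidder concealed. If signing and ticket opening get rounds of their own, safety alone stops him from suppressing any earlier message.

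A *$T$-round ledger auction* $\Pi$ works as follows. In each round the auctioneer reads the real bidders' messages. He may add messages of his own, including messages under names outside $N$. The resulting *block* is then shown to everyone. The names in the first block must form a subset of a market. A fixed function of the $T$ blocks gives disjoint bundles and net payments $p_i$, which include any fines and need not be bounded. We say that $\Pi$ pays *no subsidies* if $p_i\ge0$ whenever everyone other than $i$ follows the protocol.

For $\delta\in(0,1/2]$, define the private-channel auction $\Pi^\delta$ as follows.

- *Rounds $1,\dots,T$.* Run $\Pi$, with the auctioneer sending the blocks privately. In round 1, each bidder attaches an entry whose payload is a uniform ticket, and the auctioneer attaches a commitment to a uniform $x_0$. A bidder continues only while the blocks are well formed and report her messages correctly.
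- *Round $T+1$.* Each bidder signs her $T$ blocks, and the signatures are forwarded. Let $P$ be the set of bidders whose entries come with a valid signature on these blocks.
- *Round $T+2$.* All tickets, including $x_0$, are opened and forwarded. Let $S\subseteq P$ be the members of $P$ who open correctly.
- *Resolution.* If $S$ has no champion, use the outcome of $\Pi$. Otherwise the champion receives all items, each $i\in S$ pays $\min\{p_i,0\}$, and each $i\notin S$ pays $p_i$.

**Theorem 7.1.** Let $\Pi$ pay no subsidies. Under Assumption 2.2:

(a) Under every safe, reasonable strategy in $\Pi^\delta$, almost surely all real bidders hold the same blocks, and these contain all their messages.

(b) Honest, truthful play gives the outcome of $\Pi$ with probability at least $1-\delta$. If $\Pi$ is credible, then $\Pi^\delta$ is $\delta$-credible.

(c) If truth-telling is an ex-post or Bayes–Nash equilibrium of $\Pi$, then it is one of $\Pi^\delta$.

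*Proof.* (a) Write $P_k$ for the set $P$ in the view of real bidder $k$. Call $k$ lucky if she is the champion of $P_k$, according to the contents of its entries. A lucky bidder must receive all items. The set $P_k$ is fixed before $k$ opens her ticket. So, given all randomness other than $x_k$, she is lucky with probability $\delta2^{1-|P_k|}>0$.

Consider the event that $i$ is the first real bidder to open her ticket and the entries of $P_i$ do not include the genuine entry of real bidder $j$. This event does not depend on any real ticket. If it has positive probability, so does its intersection with the event that $i$ is lucky. That intersection does not depend on $x_j$, so with positive probability $j$ is lucky as well, contradicting safety.

Hence every real bidder signed the blocks held by $i$. She does so only if they are her own blocks and contain her messages.

(b) With $n$ truthful bidders, a champion exists with probability $\lambda_n=n\delta2^{1-n}\le\delta$, independently of the execution of $\Pi$. So honesty earns $1-\lambda_n$ times the honest revenue of $\Pi$, which is nonnegative.

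Given a safe, reasonable strategy for $\Pi^\delta$, build a strategy for $\Pi$ that runs it internally and generates the attached keys and tickets itself. It publishes block $t$, without the attachments, when that block is first sent to a real bidder. A real bidder sends her message for round $t+1$ only after receiving block $t$, so every real message is available when the simulation needs it.

By (a), the two executions almost surely have the same blocks, so the new strategy is safe and reasonable. Each real bidder pays at most $p_i$ in $\Pi^\delta$. So the original strategy earns no more than the new one, which by credibility earns at most the honest revenue of $\Pi$.

(c) Let everyone other than $i$ follow the protocol. Suppose that the blocks give her bundle $A$ and payment $p_i\geq0$. If she completes the ticket steps, with any ticket, another bidder is champion with probability $(n-1)\delta2^{1-n}$. If she does not, this probability doubles and she always pays $p_i$. Since $v_i(G)\ge v_i(A)$, completing the steps is weakly better.

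Her expected utility is then $1-\lambda_n$ times her utility in $\Pi$, plus the constant $\lambda_nv_i(G)/n$. The attachments tell her nothing, so a best response in $\Pi$ remains a best response. ∎

For example, let the market be public, and let $\Pi$ post the bids in the clear and apply a deterministic mechanism with nonnegative payments. On a ledger the auctioneer has no move that affects the outcome. So every such mechanism, bounded or not, has a $\delta$-credible three-round version with no fines at all.

### 7.3 Limits of the Revelation Principle

*Proof of Theorem 4.8.* The expected revenue of $M^*$ is $1/4$. To *isolate* a bidder means to run the auction honestly between her and a simulated opponent with value $1$. An isolated bidder has an innocent view.

(a) Isolate both bidders. Bidder 2 always loses, so this is safe. Bidder 1 wins and pays $1$ whenever $v_1=1$. The revenue is $1/2$.

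(b) Let $\mathcal T_i$ be the tree of partial views of bidder $i$ that have positive probability under honest, truthful play. The parties' types and coins are independent. So the probability of a joint partial transcript $(h_1,h_2)$ factors as
$$\alpha_1(h_1)\,\alpha_2(h_2)\,\gamma(h_1,h_2),$$
where each factor is the probability that one party sends its messages when given the messages it receives. It follows that, at a node of $\mathcal T_i$, the messages of bidder $i$ that stay in the tree are exactly those that keep $\alpha_i$ positive. In particular, a truthful bidder almost surely stays in the tree as long as the auctioneer does.

Consider the game on $\mathcal T_i$ in which the bidder and the auctioneer choose their own moves within the tree, and the bidder wins if she receives the item. The game has bounded depth and perfect information, so one of them has a winning strategy.

The two bidders cannot both have one. Otherwise, play the two winning strategies together, and let the auctioneer always make some reply that keeps $\gamma$ positive. By induction all three factors stay positive, so each view stays in its tree. The final transcript has positive probability under honest play and gives the item to both bidders, which is impossible.

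So the auctioneer can *deny* at least one bidder. That is, he can guarantee that she ends with an innocent view, no item, and a payment in $[0,1]$.

If he can deny bidder 2, he does so and isolates bidder 1. This earns at least $(1-\delta)/2$.

If he can deny bidder 1, he first isolates bidder 2, who wins with probability at most $\delta$. If she wins, he denies bidder 1. Otherwise he isolates bidder 1. This earns at least $(1-\delta)^2/2$.

Both strategies are safe and earn more than $0.45$. Honesty earns at most $1/4+2\delta\le0.35$. ∎

## Appendix A: Polynomial-Time Auctioneers

We remove Assumption 2.2 from Theorem 4.7 for finite environments. Let $U$ and all type spaces be finite. Let the numbers in tickets, and the coin of $M$, be uniform multiples of $1/r$, where $\delta r$ is a multiple of $\bar n!$. Then the probability of being drawn in (2) remains exact. All of this is fixed as the security parameter grows.

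Implement $\mathrm{Commit}$ by a perfectly correct IND-CCA2 encryption scheme, with messages padded to a fixed length. Its public key is a common reference string, and nobody holds the secret key. An opening consists of the message and the encryption coins. Use any existentially unforgeable signature scheme.

A view now counts as innocent if the bidder accepts a list, survives, is shown an opening of $x_0$, and gets the outcome that the resolution rule computes from what was forwarded to her.

**Proposition A.1.** In this setting, under the hypotheses of Theorem 4.7, every probabilistic polynomial-time auctioneer gains at most a negligible amount over honesty in the game with penalty $\Lambda$.

*Proof.* Define contents by decryption. By perfect correctness, every valid opening agrees with the content, so Observation 3.2(a) holds. By unforgeability, Observation 3.2(b) fails with negligible probability. So Lemma 5.2 and inequality (3) hold outside an event of negligible probability.

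The rest of the proof of Theorem 4.7 uses only two independence statements. Let the *record* of a list consist of the bidder who accepts it, its names, which of its entries are genuine, and the contents of the others, including $x_0$. The record is empty if there is no such list.

1. The record of the first list is independent of all real types and tickets.
2. For each real $j$, the ticket $x_j$ is independent of the tuple formed by the records of the first list and of $L_j$, all real types, and the other real tickets.

Each statement holds up to negligible statistical distance. For the first, a reduction samples two independent profiles of real payloads and obtains challenge encryptions of one of them. It runs the auctioneer until the first list is accepted, so it never opens a challenge. It computes the record with the decryption oracle. It never has to decrypt a challenge, since an entry that contains one is either genuine or has default content.

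The reduction outputs the record together with the first profile. If the first profile was encrypted, this pair has the true joint law. If the second was encrypted, its components are independent and have the same marginals. IND-CCA2 security makes the two laws indistinguishable. They are supported on a fixed finite set, so their statistical distance is negligible.

For the second statement, the reduction plays all other real bidders itself. It uses a single challenge, for two payloads of $j$ with the same bid and independent tickets. It stops when $j$ accepts a list or the auctioneer halts, and the same argument applies.

Payoffs are bounded, so each expectation in the proof of Theorem 4.7 changes by a negligible amount. ∎
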